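# The Value-Oracle Threshold for Allocating Exclusive Seeds to Products with Unequal Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In competitive viral marketing, $k$ products spread by the same process, product $i$ earns $p_i$ per adoption, and a seed user promotes at most one product. We ask how the best approximation ratio depends on the profit vector $p$. For a monotone submodular spread given by a value oracle, and no budget, we determine the threshold $\tau(p)$ for every fixed $p$ by a variational formula. The ratio $\tau(p)-\varepsilon$ is attainable in randomized polynomial time, while $\tau(p)+\varepsilon$ needs exponentially many queries. We evaluate $\tau(p)$ in closed form for two products, and whenever the largest profit is at most $4/3$ times the smallest. If every profit is repeated $N$ times, the threshold lies within a factor $1+1/N$ of an explicit number $\alpha(p)$. The algorithm behind this last result achieves $\alpha(p)-\varepsilon$ even under a budget and a bound on the number of seeds, and it applies to the Independent Cascade model. This beats the previous ratio $1-1/e$ whenever some profit lies strictly between $p_{\max}/e$ and $p_{\max}$.

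**Keywords:** Social Network · Profit Maximization · Submodular Welfare · Approximation Threshold

## 1 Introduction

A company can advertise in a social network by giving discounts to a few users, whose recommendations then reach many others. Kempe *et al.* [1] modeled the choice of these seed users as the maximization of a monotone submodular spread function $\sigma$. A company with several products must also decide which product each seed will recommend. Ni *et al.* [2] formulated this as the Profit Maximization Problem for Competitive Influence Spread (PMPCIS). The goal is to choose disjoint seed sets $S_1,\dots,S_k$ that maximize $\sum_i p_i\sigma(S_i)$, subject to a budget and a bound on the number of seeds. They treat the objective as a general $k$-submodular function and state a ratio of $0.158$.

This objective has more structure, because its $k$ terms are multiples of one function. For example, a premium phone and a basic phone may reach the same audience through a given user while earning different margins. Even with an unlimited budget, the two phones compete for that user. The known ratio for such allocation problems is $1-(1-1/k)^k$, and it is optimal when all profits are equal. What is the optimal ratio when they are not? Our contributions are as follows.

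- For the problem without a budget and with a value oracle, we determine the threshold $\tau(p)$ for every fixed $p$ (Theorems 1 and 2). It is an infimum over smooth test functions.
- For PMPCIS with both constraints, we give an explicit algorithm with expected ratio $\alpha(p)-\varepsilon$ (Theorem 3). With $p_1\ge\dots\ge p_k$,
$$\alpha(p)=\min_{1\le m\le k}\frac{W_m}{p_1+\dots+p_m},\qquad W_m=\max\Big\{\sum_{i=1}^k p_i(1-e^{-u_i}):u\ge0,\ \sum_i u_i=m\Big\}.$$
- We prove that $\alpha(p)$ is the limit of the threshold when each profit is repeated many times (Theorem 4). We also find $\tau(p)$ in closed form when $k=2$ or $p_1\le\frac43p_k$ (Theorem 5).

For instance, two products with profits $2$ and $1$ have threshold $7/9$. With $N$ products of each kind, the threshold tends to $3/2-\sqrt{2/e}\approx0.642$. Our lower bounds concern general monotone submodular spreads. We do not claim them for the Independent Cascade model.

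## 2 Related Work

**Profit Maximization:** Zhang *et al.* [3] and Chen *et al.* [4] study several products when a seed may promote more than one, and [4] obtains $1-1/e-\varepsilon$. PMPCIS maximizes a monotone submodular function of user–product pairs under a laminar matroid and a knapsack constraint. The algorithm of Chekuri *et al.* [5] therefore gives $1-1/e-\varepsilon$, the best earlier ratio we know. Rubinstein and Zhao [6] exceed $1-1/e$ for one function by averaging over a random cardinality bound. Their solutions for different bounds do not compete for elements.

**Submodular Welfare:** Without its two constraints, PMPCIS is submodular welfare with proportional valuations. Vondrák [7] gives $1-1/e$ for general submodular valuations, and Feldman *et al.* [8] give $1-(1-1/k)^k$. The matching query bound [9,10] uses identical valuations, for which a uniformly random assignment is optimal. Goel *et al.* [11] study truthful auctions for proportional valuations.

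**Exact Thresholds:** Vondrák [10] derives query lower bounds from symmetric instances. Recently, Chen *et al.* [12] replaced symmetry by a first-order balance condition. Using duality and projected ascent, they characterized the optimal constant for non-monotone DR-submodular maximization. Section 4 follows their plan and uses the smoothing idea of [10]. Their theorem does not cover $k$ coupled copies of a function with prescribed weights. For that setting we use tests with $k$ hidden classes and a discretization that preserves balance exactly. Section 5 is a separate construction. Its use of online learning is in the spirit of Streeter and Golovin [13], and its rounding analysis follows Kulik *et al.* [14].

## 3 Diffusion Model and Problem Definition

### 3.1 The Diffusion Model

Let $V$ be a set of $n$ users. A *spread* is a monotone submodular function $\sigma:2^V\to\mathbb R_{\ge0}$ with $\sigma(\varnothing)=0$. It is given either by a value oracle or by the following model.

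**Definition 1 (IC model [1]).** *Each edge of a directed graph on $V$ is kept independently with a given probability. The spread $\sigma(S)$ is the expected number of users reachable from $S$ through kept edges.*

### 3.2 Problem Formulation

Normalize the profits so that $1=p_1\ge\dots\ge p_k>0$, and put $P_m=p_1+\dots+p_m$. An *allocation* $S=(S_1,\dots,S_k)$ consists of disjoint subsets of $V$. Their union is $U(S)$, and the profit is $f(S)=\sum_ip_i\sigma(S_i)$.

**Problem 1 (PMPCIS [2]).** *Given costs $c(v)\ge0$, a budget $B$ and a positive integer $K$, maximize $f(S)$ subject to $c(U(S))\le B$ and $|U(S)|\le K$.*

**Problem 2 (Exclusive Seed Allocation, ESA).** *Maximize $f(S)$ over all allocations. This is Problem 1 with $c\equiv0$ and $K=n$.*

We assume that the optimum $\mathrm{OPT}$ is positive. In the oracle model, we delete users of cost above $B$ and scale $\sigma$ so that the largest singleton value is $1$. In both models, $\mathrm{OPT}\ge1$ and $\sigma\le n$. We can also draw a number in $[0,n]$ with mean $\sigma(X)$, or with mean $\sigma(X\cup\{v\})-\sigma(X\setminus\{v\})$. In the IC model, one sample of the kept edges suffices. Our algorithms need no other access to $\sigma$. Arithmetic operations and random draws have unit cost.

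Let $O$ be an optimal allocation. Permuting its sets preserves feasibility, so we may assume $\sigma(O_1)\ge\dots\ge\sigma(O_k)$. Summation by parts then gives
$$\sum_{r\le m}\gamma_r\ge\beta P_m\ \text{ for all }m\le k\quad\Longrightarrow\quad\sum_r\gamma_r\sigma(O_r)\ge\beta\,\mathrm{OPT}.\tag{1}$$

## 4 Solution for ESA

### 4.1 Properties of the Objective Function

Let $F(x)$ be the expected spread of a set that contains each $v$ independently with probability $x_v$. The first partial derivatives of $F$ are nonnegative and the second ones are nonpositive. In particular, $F$ is concave along nonnegative directions. For $x\le x'$, $\lambda\in[0,1]$ and $X\subseteq V$, we have the standard inequalities
$$F(x')-F(x)\ge\langle\nabla F(x'),x'-x\rangle,\qquad F(\lambda x)\ge\lambda F(x),\tag{2}$$
$$\sigma(X)\le F(x)+\sum_{v\in X}\partial_vF(x).\tag{3}$$

Suppose that $\sum_ix^i_v\le1$ for all $v$. *Rounding* $(x^1,\dots,x^k)$ means independently giving each user $v$ to product $i$ with probability $x_v^i$. The expected profit is $\sum_ip_iF(x^i)$.

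Both of our algorithms use online gradient ascent.

**Lemma 1 (Zinkevich [15]).** *Let $Y$ be compact and convex, with diameter at most $\Delta$. Let $g$ be a vector field on $Y$ with an unbiased estimator $\hat g$ of norm at most $\Lambda$. Put $T=\lceil(\Delta\Lambda/\delta)^2\rceil$. Starting from any $y^1\in Y$, let $y^{j+1}$ be the projection of $y^j+\frac{\Delta}{\Lambda\sqrt T}\hat g(y^j)$ onto $Y$. For a uniformly random $y$ among $y^1,\dots,y^T$ and every fixed $y^*\in Y$,*
$$\mathbb E\langle g(y),y^*-y\rangle\le\delta.$$

The field $g$ need not be a gradient. We denote the output $y$ by $\mathrm{Ascent}(Y,g,\delta)$.

### 4.2 Balanced Tests and the Query Lower Bound

Let $\mathcal T$ be a finite set of *types*. Give each type $b$ a rational probability vector $\theta_b\in\mathbb R^k$, and put $\Omega=\{(b,r):\theta_{br}>0\}$. For $w\in[0,1]^{\mathcal T}$, define $w^\uparrow\in[0,1]^\Omega$ by $w^\uparrow_{br}=w_b$. For a differentiable function $J$ on $[0,1]^\Omega$, put
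$$\mathrm{Imb}\,J(w)_{br}=\partial_{br}J(w^\uparrow)-\theta_{br}\sum_s\partial_{bs}J(w^\uparrow).$$

**Definition 2 (Test).** *A test consists of $\mathcal T$, $\theta$ and a nonnegative function $J$ on $[0,1]^\Omega$. Its gradient must be Lipschitz, nonnegative and nonincreasing in every coordinate. It must also be balanced, meaning that $\mathrm{Imb}\,J(w)=0$ for all $w$.*

Informally, a fraction $\theta_{br}$ of the users of type $b$ belongs to a hidden class $r$. Balance says that marginal gains do not reveal the classes.

Let $e_r$ be the indicator vector of the pairs with second coordinate $r$. A *blind allocation* is a tuple $\mathbf w=(w^1,\dots,w^k)$ of nonnegative vectors with $\sum_iw_b^i\le1$ for all $b$. Define the planted and blind values
$$\mathrm{Pl}(J)=\sum_rp_rJ(e_r),\qquad \mathrm{Bl}(J,\mathbf w)=\sum_ip_iJ\big((w^i)^\uparrow\big),$$
and let
$$\tau(p)=\inf\Big\{\frac{\max_{\mathbf w}\mathrm{Bl}(J,\mathbf w)}{\mathrm{Pl}(J)}:J\text{ is a test with }\mathrm{Pl}(J)>0\Big\}.$$

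For $m\le k$, take one type with proportion $1/m$ in each of the first $m$ classes. The function $J(x)=1-\prod_{r\le m}(1-x_r)$ is a test. Hence
$$\tau(p)\le\frac1{P_m}\max\Big\{h_m(q):q\ge0,\ \sum_iq_i=1\Big\},\qquad h_m(q)=\sum_ip_i\big(1-(1-q_i)^m\big).\tag{4}$$
In particular, $\tau(p)\le1$.

**Theorem 1.** *Fix $p$ and $\varepsilon>0$. Every randomized value-oracle algorithm for ESA with expected ratio at least $\tau(p)+\varepsilon$ makes $e^{\Omega(n)}$ queries in the worst case, for infinitely many $n$.*

*Proof.* Fix a test $J$ whose ratio is below $\tau(p)+\varepsilon/2$. Implicit constants may depend on this test, but not on the small parameter $\gamma$ used below. Put
$$w_b(x)=\sum_r\theta_{br}x_{br},\qquad \bar x=w(x)^\uparrow,\qquad G(x)=J(\bar x),\qquad d(x)=\|x-\bar x\|.$$
By balance, $\nabla G(x)=\nabla J(\bar x)$. Thus the gradient of $G$ is also Lipschitz, nonnegative and nonincreasing. The difference $D=J-G$ and its gradient vanish at $\bar x$, so $D=O(d^2)$ and $\nabla D=O(d)$.

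Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put $\chi=\chi_0(\gamma\ln d)$, with $\chi=1$ where $d=0$. Its first derivatives are $O(\gamma/d)$ and its second derivatives are $O(\gamma/d^2)$. For $J_1=(1-\chi)J+\chi G$ and $j,l\in\Omega$,
$$\partial_jJ_1=(1-\chi)\partial_jJ+\chi\partial_jG-D\,\partial_j\chi\ge-O(\gamma),$$
$$\partial_l\partial_jJ_1\le-\partial_l\chi\,\partial_jD-\partial_j\chi\,\partial_lD-D\,\partial_l\partial_j\chi=O(\gamma).$$
The second bound holds almost everywhere on each line in direction $l$, along which $\partial_jJ_1$ is Lipschitz.

Let $R(x)=C\gamma\big(1-e^{-\sum_bw_b(x)}\big)$. For a large enough constant $C$, both $\hat J=J_1+R$ and $\hat G=G+R$ are nonnegative and have nonnegative, nonincreasing gradients. They agree wherever $d\le e^{-2/\gamma}$. Moreover, $\hat J\ge J-O(\gamma)$ and $\hat G\le G+O(\gamma)$.

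For each type $b$, create a set $V_b$ of $n_0$ users, where every $\theta_{br}n_0$ is an integer. Partition it uniformly at random into classes $V_{br}$ of these sizes. Put $x(X)_{br}=|X\cap V_{br}|/|V_{br}|$. For $X\ne\varnothing$, define
$$\sigma(X)=\hat J(x(X)),\qquad\sigma_0(X)=\hat G(x(X)),$$
and set both functions to zero at $\varnothing$. Both are spreads. The function $\sigma_0$ does not depend on the partition, since $w_b(x(X))=|X\cap V_b|/n_0$.

Give class $r$ to product $r$, and move at most $k$ users so that every product has a seed. This shows that $\mathrm{OPT}\ge\mathrm{Pl}(J)-O(\gamma)-O(1/n_0)$ for $\sigma$. Under $\sigma_0$, every allocation earns at most $\max_{\mathbf w}\mathrm{Bl}(J,\mathbf w)+O(\gamma)$.

Now fix $\gamma$ small enough. By Hoeffding's inequality for sampling without replacement [16], each fixed $X$ satisfies $d(x(X))>e^{-2/\gamma}$ with probability $e^{-\Omega(n_0)}$. Fix the algorithm's random bits and run it on $\sigma_0$. Suppose that it makes at most $e^{\delta n_0}$ queries, for a small enough $\delta>0$. With probability $1-o(1)$, the functions $\sigma$ and $\sigma_0$ agree on all its queries and on its $k$ output sets. The run on $\sigma$ then has the same output and profit. Profits are bounded by a constant, so averaging gives a partition on which the expected ratio is below $\tau(p)+\varepsilon$. ∎

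### 4.3 Proposed Algorithm

Fix $\varepsilon\in(0,1]$, and let $\eta\le\varepsilon/(3k+4)$ be the reciprocal of an integer. The algorithm keeps a probability vector $a_v\in\mathbb R^k$ for each user, which represents a guess of the product that $v$ should promote. Let $Y_0$ be the set of all such families $a$.

The type of $v$ is the vector $b(v)$ with entries
$$b(v)_r=\eta\big(\lfloor a_{vr}/\eta\rfloor+1\big).$$
Let $\mathcal T$ be the finite set of all possible types. Put $s_b=\sum_rb_r\in(1,1+k\eta]$ and $\theta_b=b/s_b$. For $w\in[0,1]^{\mathcal T}$ and $\xi\in[1,2]$, define
$$x(a,w,\xi)_v=(1-2\eta)w_{b(v)}+\eta\xi.$$

A *table* consists of a finitely supported distribution $\mu$ on blind allocations and finitely many pairs $(w_j,H_j)\in[0,1]^{\mathcal T}\times\mathbb R^{\mathcal T\times[k]}$. It defines the field
$$g(a)_{vr}=\frac{1-2\eta}{s_{b(v)}}\sum_j(H_j)_{b(v),r}\int_1^2\partial_vF\big(x(a,w_j,\xi)\big)\,d\xi.$$
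Lemma 2 below supplies a table that depends only on $p$ and $\eta$. It is built into the algorithm.

**Algorithm 1. Table-Ascent**

**Input:** An ESA instance. **Output:** An allocation.

1. $a\leftarrow\mathrm{Ascent}(Y_0,g,\eta)$.
2. Draw $\mathbf w$ from $\mu$, and draw $\xi$ uniformly from $[1,2]$.
3. Return the rounding of the vectors $x(a,w^i,\xi)/(1+2k\eta)$, $i=1,\dots,k$.

The probabilities in step 3 sum to at most one for each user.

### 4.4 Approximation Performance Analysis

By monotonicity, we may assume that $O$ assigns every user. Let $o\in Y_0$ encode it, so that $o_{vr}=1$ if $v\in O_r$.

**Lemma 2.** *There is a table such that, for every ESA instance and every $a\in Y_0$,*
$$\mathbb E_{\mathbf w,\xi}\sum_ip_iF\big(x(a,w^i,\xi)\big)+\langle g(a),o-a\rangle\ge\big(\tau(p)-(k+3)\eta\big)\mathrm{OPT}.$$

*Proof.* Given the instance and $a$, put
$$o'_v=\frac{o_v-a_v+b(v)}{s_{b(v)}}.$$
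This is a probability vector, and it satisfies
$$o'_v\ge\frac{o_v}{1+k\eta},\qquad o'_v-\theta_{b(v)}=\frac{o_v-a_v}{s_{b(v)}}.\tag{5}$$
For $x\in[0,1]^{\mathcal T\times[k]}$, define
$$J(x)=\int_1^2F\big(X(x,\xi)\big)\,d\xi,\qquad X(x,\xi)_v=(1-2\eta)\sum_ro'_{vr}x_{b(v),r}+\eta\xi.$$
Then $X(w^\uparrow,\xi)=x(a,w,\xi)$. Hence the first term in the lemma equals $\mathbb E_\mu\mathrm{Bl}(J,\mathbf w)$. The chain rule and (5) give
$$\sum_j\langle H_j,\mathrm{Imb}\,J(w_j)\rangle=\langle g(a),o-a\rangle.\tag{6}$$
By (2) and (5),
$$\mathrm{Pl}(J)\ge\frac{1-2\eta}{1+k\eta}\,\mathrm{OPT}\ge\big(1-(k+2)\eta\big)\mathrm{OPT}.\tag{7}$$

Next we bound $J$ independently of $n$. Clearly $0\le J\le\sigma(V)$. Its first partial derivatives are nonnegative and its second ones are nonpositive. Write $\phi(X)=\sum_v\partial_vF(X)$. Every coordinate of $X(x,\xi)$ is at least $\eta$, so (2) gives $0\le\phi(X(x,\xi))\le\sigma(V)/\eta$. The first derivatives of $J$ therefore sum to at most $\sigma(V)/\eta$. Its second derivatives sum to
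$$\frac{(1-2\eta)^2}{\eta}\Big(\phi\big(X(x,2)\big)-\phi\big(X(x,1)\big)\Big)\ge-\frac{\sigma(V)}{\eta^2}.$$
As they all have the same sign, each has absolute value at most $\sigma(V)/\eta^2$.

Let $\mathcal K$ be the closed convex hull in $C^1$ of the functions $J/\sigma(V)$, over all instances and all $a$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact. Its members satisfy every condition of Definition 2 except possibly balance. Each table defines a continuous linear functional
$$\ell(J)=\mathbb E_\mu\mathrm{Bl}(J,\mathbf w)+\sum_j\langle H_j,\mathrm{Imb}\,J(w_j)\rangle-\tau(p)\,\mathrm{Pl}(J),$$
and these functionals form a convex set.

For every $J\in\mathcal K$, some table has $\ell(J)\ge0$. If $J$ is balanced, this follows from the definition of $\tau(p)$. Otherwise, take $w_1$ with $\mathrm{Imb}\,J(w_1)\ne0$, and let $H_1$ be a large positive multiple of this vector.

The open sets $\{\ell>-\eta\}$ thus cover $\mathcal K$, and finitely many of them suffice. By the minimax theorem [17], a convex combination of these finitely many functionals exceeds $-\eta$ on all of $\mathcal K$. Use its table. For the function $J$ of any instance,
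$$\ell(J)\ge-\eta\,\sigma(V)\ge-\eta\,\mathrm{OPT}.$$
Together with (6) and (7), this proves the lemma. ∎

**Theorem 2.** *For every fixed $p$ and $\varepsilon>0$, Algorithm 1 runs in polynomial time and has expected ratio at least $\tau(p)-\varepsilon$ for ESA.*

*Proof.* The set $Y_0$ has diameter at most $\sqrt{2n}$. Sampling $\xi$ and the marginal gains gives an unbiased estimator of $g$ with entries $O(n)$, where the constant depends on the table. Hence step 1 takes polynomial time. Since $\mathrm{OPT}\ge1$, Lemmas 1 and 2 give
$$\mathbb E\sum_ip_iF\big(x(a,w^i,\xi)\big)\ge\big(\tau(p)-(k+4)\eta\big)\mathrm{OPT}.$$
By (2), step 3 loses a factor of at most $1+2k\eta$. The expected ratio is therefore at least $\tau(p)-(3k+4)\eta\ge\tau(p)-\varepsilon$. ∎

## 5 Solution for PMPCIS

The proof of Lemma 2 does not construct its table. We now give an explicit field, which also accommodates both constraints and allows $k$ and $p$ to be part of the input.

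### 5.1 Properties of the Ratio $\alpha(p)$

Let $k(z)=|\{i:p_i\ge z\}|$, and let $\nu$ be the measure with density $k(z)/z$ on $(0,1]$. Define $1=t_0>t_1>\cdots>t_k$ by $\nu((t_m,1])=m$. The intervals $I_r=(t_r,t_{r-1}]$ each have measure one.

**Lemma 3.** *We have $W_m=\sum_{r\le m}\int_{I_r}z\,d\nu$. Also $\alpha(p)\ge1-1/e$, with strict inequality exactly when some profit lies in $(p_1/e,p_1)$.*

*Proof.* The numbers $u_i=\max\{0,\ln(p_i/t_m)\}$ sum to $m$. They satisfy $p_ie^{-u_i}\le t_m$, with equality when $u_i>0$. By concavity they attain $W_m$, so
$$W_m=\sum_i\max\{0,p_i-t_m\}=\int_{t_m}^1k(z)\,dz.$$
This proves the first claim.

The vector $u$ with $m$ leading ones and zeros elsewhere has value $(1-1/e)P_m$. By the optimality conditions, it attains $W_m$ exactly when $p_1=\dots=p_m$ and $p_i\le p_1/e$ for all $i>m$. Such an $m$ exists exactly when no profit lies in $(p_1/e,p_1)$. ∎

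### 5.2 Proposed Algorithm

Fix $\varepsilon\in(0,1/2]$ and put $M=\lceil\varepsilon^{-4}\rceil$. We first make all costs small by guessing the $M$ most expensive seeds. We do not guess their products, so all products keep the same spread function.

Suppose that $K\ge M$. For a set $E$ of $M$ users with $c(E)\le B$, let $c_E=\min_{v\in E}c(v)$ and define
$$V_E=E\cup\{v:c(v)\le c_E\},\qquad \hat c(v)=\frac{\min\{c(v),c_E\}}{B-c(E)+Mc_E}.$$
If $c_E=0$, set $\hat c\equiv0$. In either case $\hat c(v)\le1/M$. For $X\subseteq V_E$,
$$c(X)\le\sum_{v\in X}\min\{c(v),c_E\}+c(E)-Mc_E,$$
with equality if $E\subseteq X$. Thus $\hat c(X)\le1$ implies $c(X)\le B$. If $E$ consists of the $M$ most expensive users of $U(O)$, then $U(O)\subseteq V_E$ and $\hat c(U(O))\le1$. We call this choice of $E$ *correct*.

Next we introduce profit levels $z_\ell=(1+\varepsilon)^{\ell-L}$ for $0\le\ell\le L$, where $L$ is the least integer with $z_2\le\varepsilon/k$. Put $k_\ell=k(z_\ell)$. Each user divides one unit among the levels $1,\dots,L$. The amount placed at a level is shared equally by the products whose profit reaches that level.

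Formally, let $Y_E$ consist of the nonnegative matrices $(y_{v\ell})$, with $v\in V_E$ and $1\le\ell\le L$, such that
$$\sum_\ell y_{v\ell}\le1\ \text{ for all }v,\qquad\sum_{v,\ell}\hat c(v)y_{v\ell}\le1,\qquad\sum_{v,\ell}y_{v\ell}\le K.$$
Define
$$x^\ell_v=\sum_{j=1}^{\ell}\frac{y_{vj}}{k_j},\qquad g(y)_{v\ell}=z_\ell\,\partial_vF(x^\ell),$$
where $x^0=0$ and coordinates outside $V_E$ are zero. Let $\ell(i)$ be the number of levels among $z_1,\dots,z_L$ that are at most $p_i$. Then $\sum_ix_v^{\ell(i)}=\sum_\ell y_{v\ell}$, so the vectors $x^{\ell(i)}$ can be rounded.

**Algorithm 2. Level-Ascent**

**Input:** A PMPCIS instance. **Output:** A feasible allocation.

1. List all feasible allocations with fewer than $M$ seeds.
2. If $K\ge M$, do the following for every $E$ with $|E|=M$ and $c(E)\le B$.
   - (a) $y\leftarrow\mathrm{Ascent}(Y_E,g,\varepsilon)$.
   - (b) Round the vectors $(1-\varepsilon)x^{\ell(i)}$ to an allocation $S$.
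   - (c) Add $S$ to the list if $\hat c(U(S))\le1$ and $|U(S)|\le K$.
3. Estimate all listed profits to within $\varepsilon$, with total failure probability at most $\varepsilon$. Return the allocation with the largest estimate.

### 5.3 Approximation Performance Analysis

Write $\Phi(y)=\sum_ip_iF(x^{\ell(i)})$.

**Lemma 4.** *If $E$ is correct, there is a point $y^*\in Y_E$ such that, for every $y\in Y_E$,*
$$\Phi(y)+\langle g(y),y^*-y\rangle\ge(\alpha(p)-3\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Put $F_\ell=F(x^\ell)$, so $F_0=0$. Rounding the profits down to levels and telescoping gives
$$\Phi(y)\ge\sum_{\ell=1}^Lk_\ell(z_\ell F_\ell-z_{\ell-1}F_{\ell-1})=\sum_{\ell=1}^Lk_\ell z_\ell(F_\ell-F_{\ell-1})+\sum_{\ell=1}^{L-1}\varepsilon k_{\ell+1}z_\ell F_\ell.\tag{8}$$
Since $x^\ell_v-x^{\ell-1}_v=y_{v\ell}/k_\ell$, inequality (2) shows that the first sum on the right is at least $\langle g(y),y\rangle$.

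For the second sum, define
$$\pi_{\ell r}=\nu\big(I_r\cap(z_{\ell+1},z_{\ell+2}]\big)\qquad(1\le\ell\le L-2),$$
and set $\pi_{\ell r}=0$ for the last two levels. Then $\sum_\ell\pi_{\ell r}\le1$ and $\sum_r\pi_{\ell r}\le\varepsilon k_{\ell+1}$ for $\ell<L$. Let $y^*_{v\ell}=\pi_{\ell r}$ for $v\in O_r$, and let the other rows be zero. As $E$ is correct, $y^*\in Y_E$.

By (3), every level can be compared with every optimal set:
$$z_\ell F_\ell\ge z_\ell\sigma(O_r)-\sum_{v\in O_r}g(y)_{v\ell}.$$
Multiply by $\pi_{\ell r}$ and add. The second sum on the right of (8) is at least
$$\sum_r\sigma(O_r)\sum_\ell\pi_{\ell r}z_\ell-\langle g(y),y^*\rangle.$$

It remains to bound the double sum. The part of $I_r$ below $z_2$ contributes at most $z_2$ to $\int_{I_r}z\,d\nu$. Hence
$$\sum_\ell\pi_{\ell r}z_\ell\ge(1+\varepsilon)^{-2}\Big(\int_{I_r}z\,d\nu-z_2\Big).$$
Lemma 3 and (1) give $\sum_r\sigma(O_r)\int_{I_r}z\,d\nu\ge\alpha(p)\mathrm{OPT}$. Also $z_2\sum_r\sigma(O_r)\le\varepsilon\,\mathrm{OPT}$. The double sum is therefore at least $(1+\varepsilon)^{-2}(\alpha(p)-\varepsilon)\mathrm{OPT}\ge(\alpha(p)-3\varepsilon)\mathrm{OPT}$. ∎

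**Theorem 3.** *For fixed $\varepsilon\in(0,1/2]$, Algorithm 2 runs in time polynomial in $n$ and $k$ and has expected ratio at least $\alpha(p)-16\varepsilon$ for PMPCIS. This holds in both the value-oracle model and the IC model.*

*Proof.* There are $(nk)^{O(M)}$ candidates, and $L=O(\varepsilon^{-1}\log(k/\varepsilon))$. The polytope $Y_E$ has diameter at most $\sqrt{2n}$, and the estimator of $g$ has entries in $[0,n]$. Profits are at most $kn$, so step 3 needs polynomially many samples. This proves the time bound.

If $|U(O)|<M$, then $O$ is listed. Otherwise consider the correct $E$. Lemmas 1 and 4 give $\mathbb E\,\Phi(y)\ge(\alpha(p)-4\varepsilon)\mathrm{OPT}$. By (2), the allocation in step 2(b) satisfies $\mathbb Ef(S)\ge(\alpha(p)-5\varepsilon)\mathrm{OPT}$.

We bound the loss in step 2(c), conditionally on $y$. Each of $\hat c(U(S))$ and $|U(S)|/K$ is a sum of independent terms in $[0,1/M]$, with mean at most $1-\varepsilon$. By Chebyshev's inequality, $S$ is rejected with probability at most $2/(M\varepsilon^2)\le2\varepsilon^2$.

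Let $Z$ be the sum of these two loads. Then $\mathbb EZ\le2$ and $\operatorname{Var}Z\le4/M\le1$. Each user has weight $\hat c(v)+1/K\le1/2$, so $U(S)$ splits into at most $1+2Z$ groups of weight at most one. Each group induces a feasible allocation. Subadditivity gives $f(S)\le(1+2Z)\mathrm{OPT}$. By the Cauchy–Schwarz inequality, the expected rejected profit is at most
$$\sqrt{\mathbb E(1+2Z)^2\cdot2\varepsilon^2}\;\mathrm{OPT}\le\sqrt{58}\,\varepsilon\,\mathrm{OPT}\le8\varepsilon\,\mathrm{OPT}.$$
Finally, step 3 loses at most $2\varepsilon+\varepsilon\,\mathrm{OPT}\le3\varepsilon\,\mathrm{OPT}$ in expectation. ∎

## 6 Explicit Values of the Threshold

Let $p^{(N)}$ be the vector obtained by repeating every entry of $p$ exactly $N$ times.

**Theorem 4.** *For every $p$,*
$$\min_{m\le k}\frac{W_m}{P_m}\le\tau(p)\le\min_{m\le k}\Big(1+\frac1m\Big)\frac{W_m}{P_m}.$$
*Moreover, $\alpha(p)\le\tau(p^{(N)})\le(1+1/N)\,\alpha(p)$ for every $N\ge1$.*

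*Proof.* The first lower bound follows from Theorems 1 and 3, because ESA is a special case of PMPCIS. For $0\le u\le m$,
$$e^u(1-u/m)^m\ge(1-u^2/m^2)^m\ge1-u^2/m.$$
Since $u^2\le e^u-1$, it follows that
$$1-(1-u/m)^m\le(1+1/m)(1-e^{-u}).$$
Substituting $u_i=mq_i$ in (4) proves the upper bound.

Now define $W_s$ for real $s\ge0$ by the same maximization, and interpolate $P_s$ linearly from $P_0=0$. The function $W_s$ is concave, so $W_s\ge\alpha(p)P_s$ throughout $[0,k]$. For $p^{(N)}$, the two quantities at index $j$ are $NW_{j/N}$ and $NP_{j/N}$. Indeed, averaging $u$ over the copies of a product cannot decrease the objective. Hence $\alpha(p^{(N)})=\alpha(p)$, with the minimum attained at a positive multiple of $N$. Apply the first statement to $p^{(N)}$. ∎

For $p=(1,1/2)$, we have $W_1/P_1=3/2-\sqrt{2/e}\approx0.642$ and $W_2/P_2=1-2\sqrt2/(3e)\approx0.653$. This gives the limit stated in the introduction.

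**Theorem 5.** *Let $k\ge2$, and put $Q=\sum_ip_i^{-1/(k-1)}$. If $k=2$ or $p_1\le\frac43p_k$, then*
$$\tau(p)=1-\frac{(k-1)^k}{P_k\,Q^{k-1}}.$$
*For $k=2$, this is $1-p_1p_2/(p_1+p_2)^2$.*

*Proof.* If $q$ is a probability vector, Hölder's inequality gives $\sum_ip_i(1-q_i)^k\ge(k-1)^k/Q^{k-1}$. Thus (4) with $m=k$ proves the upper bound. For the lower bound, choose
$$q_i=1-(k-1)\,p_i^{-1/(k-1)}/Q.$$
These numbers sum to one and give equality in Hölder's inequality. We claim that they are nonnegative and that
$$h_m(q)/P_m\ge h_k(q)/P_k\qquad(1\le m\le k).\tag{9}$$

For $k=2$, we have $q_i=p_i/P_2$. Then (9) reduces to $(p_1^2+p_2^2)(p_1+p_2)\ge p_1(p_1^2+p_1p_2+p_2^2)$, which holds.

Suppose instead that $p_1\le\frac43p_k$. Then
$$1-q_i\le\frac{k-1}{1+(k-1)(3/4)^{1/(k-1)}}\le\frac{k-1}{k-\ln(4/3)},$$
so $q_i\ge2/(3k)$. Write $1-q_i=e^{-\lambda}$, where $\lambda\ge2/(3k)$. For $m<k$,
$$\frac{(1-e^{-m\lambda})/m}{(e^{-m\lambda}-e^{-k\lambda})/(k-m)}=\frac{e^{m\lambda}-1}{m\lambda}\cdot\frac{(k-m)\lambda}{1-e^{-(k-m)\lambda}}\ge\Big(1+\frac{m\lambda}2\Big)\Big(1+\frac{(k-m)\lambda}2\Big)\ge\frac43.$$
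On the other hand, $\dfrac{P_m/m}{(P_k-P_m)/(k-m)}\le\dfrac43$. Therefore
$$1-(1-q_i)^m\ge\frac{P_m}{P_k}\big(1-(1-q_i)^k\big).$$
Multiplying by $p_i$ and summing proves (9).

Now give each user independently to product $i$ with probability $q_i$. We use the sampling argument of Feige *et al.* [18]. By concavity of $F$ along nonnegative directions, replacing the independent choices within $O_r$ by one choice for all of $O_r$ cannot increase the expected spread. Do this for each $r$, and keep only the first set chosen. We obtain
$$\mathbb E\,\sigma(S_i)\ge\sum_rq_i(1-q_i)^{r-1}\sigma(O_r).$$
In the resulting bound on $\mathbb Ef(S)$, the first $m$ coefficients sum to $h_m(q)$. By (1) and (9), the expected ratio is at least $h_k(q)/P_k$. This algorithm makes no queries, so Theorem 1 gives $\tau(p)\ge h_k(q)/P_k$. ∎

## 7 Conclusion

For every fixed profit vector, we characterized the value-oracle threshold for allocating exclusive seeds without a budget. We evaluated it exactly for two products and for nearly equal profits, and in the limit when profits are repeated many times. The algorithm attaining this limit also handles both constraints of PMPCIS, where it improves on $1-1/e$ whenever some profit lies in $(p_1/e,p_1)$. We have no closed form for $\tau(p)$ in general, and we have not determined the corresponding threshold for ESA in the IC model.
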